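# No Polyharmonic Distance Is The Sparsest: Graphs With Boundedly Many Biharmonic Distances And All Resistances Distinct

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Zhang represent a graph by the histogram of a spectral distance. They conjecture that, among all decreasing filters, the harmonic distance (effective resistance) takes the fewest distinct values. We show that this fails by the largest possible margin. For every $\varepsilon>0$ and infinitely many $N$, we construct connected regular simple graphs on $N$ vertices, of degree at most $N^{\varepsilon}$, that have $O_\varepsilon(1)$ distinct biharmonic distances while all $\binom N2$ resistances are distinct. At least $2^{N^{1-\varepsilon}}$ of these graphs share one biharmonic multiset and have pairwise different resistance multisets. The same separation holds for any two polynomials in $1/\lambda$ with rational coefficients, unless the second is an affine function of the first. For the biharmonic and harmonic pair, we also prove that the degree cannot be lowered to $N^{o(1)}$. The results are asymptotic, and they concern exact values and histograms of inverse polynomial binwidth.

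## 1 Introduction

A simple way to turn a graph into a feature vector is to compute a distance between every two vertices and record how often each value occurs. Verma and Zhang [1] developed this idea for the *family of graph spectral distances* (FGSD), in which each filter $f$ on the Laplacian eigenvalues gives one distance. The main design decision is the filter. Their analysis leaves two leading candidates: the harmonic filter $1/\lambda$ and the biharmonic filter $1/\lambda^2$.

They describe the choice as a trade-off. In their enumeration of small graphs, the biharmonic multiset separates more graphs, while the harmonic multiset has fewer distinct elements and so gives sparser features. They conjecture that the second observation is general. Writing $D_f(G)$ for the number of distinct $f$-distances in $G$, the conjecture states that

$$D_f(G)\ \ge\ D_{1/\lambda}(G)+2$$

for every unweighted graph $G$ and decreasing filter $f$.

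The additive constant cannot be taken literally, because a complete graph has a single distance under every filter. The substance of the conjecture is that a fixed filter such as $1/\lambda^2$ cannot be much sparser than $1/\lambda$. This is plausible: the usual reasons for two distances to coincide, such as symmetry or distance-regularity, apply to all filters at once. One might therefore hope to keep the conjecture up to a constant factor, or up to some function of $D_f$. We show that no such weakening holds. **Our contributions are the following.**

- We construct regular graphs with $O(1)$ biharmonic distances and $\binom N2$ resistances. Within the rational polynomials in $1/\lambda$, we determine exactly which finite sets of filters can be separated in this way (Theorem 1).
- We reverse the uniqueness side of the trade-off on the same graphs. The harmonic multiset distinguishes $2^{N^{1-\varepsilon}}$ of them that share one biharmonic multiset (Theorem 2).
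- We prove a degree-dependent lower bound on the number of biharmonic distances. It shows that the polynomial degree in our examples is necessary (Theorem 3).

## 2 Related Work

Earlier results fall into three groups. The first constructs graphs with equal distance multisets. Strongly regular graphs with the same parameters share their multiset for every filter, and Wallis [2] and Fon-Der-Flaass [3] give large families of them. These graphs already show that the biharmonic multiset is not a complete invariant, but they cannot separate one filter from another. For resistance distance [4], Xu, Zhou and Pan [5] use cut vertices to obtain exponentially many graphs with one multiset. The new feature of Theorem 2 is that we prescribe which filters fail and which succeed.

The second group compares spectral distances as inputs to graph learning. Zhang, Zhao and Maron [6] give a common upper bound on their expressive power. The biharmonic distance [7] and its higher-order versions are studied in [8]. Flora et al. [9] give trees that message passing separates in one round with biharmonic edge features, but not in $o(N)$ rounds with resistances. They also prove that if colour refinement with one polyharmonic exponent separates two graphs, then all but $O(N^5)$ exponents do. For distance multisets, Theorem 2 shows that any finite set of positive integer exponents can be exceptional.

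The third group is closest to our question. It studies coincidences that hold for one matrix function only. Kloster, Král' and Sullivan [10] construct graphs that are not walk-regular although $e^{tA}$ has constant diagonal for a suitably chosen $t$. Ballini and Deniskin [11] show that such a $t$ must be transcendental. Khan and Haidar [12] construct non-regular graphs whose Laplacian pseudoinverse has constant diagonal, exploiting the fact that one moment does not determine a local spectral measure. In a related direction, van Dam, Koolen and Xia [13] construct graphs with few eigenvalues and many degrees. To our knowledge, no unbounded ratio $D_{1/\lambda}/D_{1/\lambda^2}$ was known.

## 3 Family of Graph Spectral Distances and Distinct Values

**Setup and Notation**: All graphs are connected, simple and unweighted, with $N\ge2$ vertices. The Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and orthonormal eigenvectors $\phi_i$. We write $J$ for an all-one matrix, $\mathbf e_x$ for a standard basis vector, and $[n]=\{1,\dots,n\}$.

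**FGSD and Graph Spectrum**: A filter is a real function $f$ on $(0,\infty)$. Following [1], put

$$\mathcal S_f(x,y)=\sum_{i\ge1}f(\lambda_i)\big(\phi_i(x)-\phi_i(y)\big)^2=(\mathbf e_x-\mathbf e_y)^Tf(L)(\mathbf e_x-\mathbf e_y),$$

where $f(L)$ acts on $\mathbf 1^\perp$. Let $\mathcal R_f(G)$ be the multiset of these values over unordered pairs $x\ne y$. Let $D_f(G)$ be its number of distinct elements, so that $1\le D_f(G)\le\binom N2$. The histogram of $\mathcal R_f(G)$ has at most $D_f(G)$ nonzero bins, with equality when the binwidth is small enough.

**Polyharmonic Filters**: Let $\mathcal P$ be the space of polynomials in $1/\lambda$ with rational coefficients, and let $\mathcal P_k$ consist of those of degree at most $k$. The distance $\mathcal S_f$ is linear in $f$, and the constant filter $1$ gives the value $2$ on every pair. Hence

$$g\in\operatorname{span}\{1,f_1,\dots,f_s\}\quad\Longrightarrow\quad D_g(G)\le D_{f_1}(G)\cdots D_{f_s}(G).\tag{1}$$

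All theorems are proved in the supplementary material.

## 4 Sparsity of Family of Graph Spectral Distances

Within $\mathcal P$, the linear relation in (1) is the only way for sparsity of some filters to force sparsity of another.

**Theorem 1 (Maximal Separation of Sparsity)** *Let $\mathcal P_{\rm few},\mathcal P_{\rm all}\subset\mathcal P$ be finite nonempty sets, with no member of $\mathcal P_{\rm all}$ in the span of $\mathcal P_{\rm few}\cup\{1\}$. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for infinitely many $N$, some connected regular graph $G$ on $N$ vertices, of degree at most $N^\varepsilon$, satisfies*

$$D_f(G)\le C\quad(f\in\mathcal P_{\rm few}),\qquad\qquad D_g(G)=\binom N2\quad(g\in\mathcal P_{\rm all}).$$

*Moreover, for $g\in\mathcal P_{\rm all}$, any two elements of $\mathcal R_g(G)$ differ by at least $N^{-C}$.*

**Implications**: Take $\mathcal P_{\rm few}=\{\lambda^{-2}\}$ and $\mathcal P_{\rm all}=\{\lambda^{-1}\}$. The biharmonic histogram then has at most $C$ nonzero bins at every binwidth. At any binwidth below $N^{-C}$, the harmonic histogram puts every pair in its own bin. In particular, these graphs have no nontrivial automorphism.

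No other nonconstant filter in $\mathcal P$ can replace $1/\lambda$ in the conjecture, since Theorem 1 separates it from $\lambda^{-1}$ or from $\lambda^{-2}$. In fact, any division of $\lambda^{-1},\dots,\lambda^{-k}$ into two nonempty classes, one with boundedly many values and one with all values distinct, is realized by a sequence of graphs.

## 5 Uniqueness of Family of Graph Spectral Distances

The construction has many free parameters, and they have very little effect on the multisets of the sparse filters.

**Theorem 2 (Separation of Uniqueness)** *Under the hypotheses of Theorem 1, for infinitely many $N$ there are at least $2^{N^{1-\varepsilon}}$ graphs on $N$ vertices, each with all the properties in Theorem 1, such that*

1. *for each $f\in\mathcal P_{\rm few}$, they all have the same multiset $\mathcal R_f$;*
2. *for each $g\in\mathcal P_{\rm all}$, no two have the same multiset $\mathcal R_g$.*

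**Implications**: For $f,g\in\mathcal P$, the multiset $\mathcal R_f$ determines $\mathcal R_g$ on all graphs if and only if $g\in\operatorname{span}\{1,f\}$. Even the multisets for $\lambda^{-2},\dots,\lambda^{-k}$ together do not determine the harmonic one. For comparison with the size of the family, there are only $2^{O(N^{1+\varepsilon}\log N)}$ graphs on $N$ vertices with degrees at most $N^\varepsilon$.

## 6 Limits of the Separation

A weak form of the conjecture does hold once the degree is taken into account.

**Theorem 3 (Degree-Dependent Sparsity Bound)** *For every filter $f$ and every connected graph $G$ of maximum degree $\Delta$,*

$$D_{\lambda f}(G)\le\min\Big\{(12\Delta+1)^{D_f(G)},\ \big(2D_f(G)+1\big)^{6\Delta}\Big\}.$$

**Implications**: Take $f=\lambda^{-2}$. At fixed degree, the number of resistances is polynomially bounded in the number of biharmonic distances. If all resistances are distinct, then

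$$D_{1/\lambda^2}(G)\ge\frac{\log\binom N2}{\log(12\Delta+1)}.$$

For this pair of filters, therefore, the degree in Theorem 1 cannot be $N^{o(1)}$, and the constant must satisfy $C\ge2/\varepsilon$.

**Heat Filters**: Some restriction on the filters in Theorem 1 is necessary. For algebraic $t>0$, we have $D_{e^{-t\lambda}}(G)\ge D_f(G)$ for every $f$ and $G$. This follows by the argument of [11]. The squared projections of $\mathbf e_x-\mathbf e_y$ onto the eigenspaces of $L$ are algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Two pairs at equal heat distance thus have equal squared projections, and hence equal $f$-distance.

## 7 Conclusion

Among rational polynomials in $1/\lambda$, sparsity and uniqueness transfer from one filter to another only through an affine relation. The trade-off between harmonic and biharmonic features seen on small graphs is therefore not a general law. Our graphs and constants are very large, and the results do not address the fixed binwidths or the datasets used in [1]. We leave open the least possible $C$ for the biharmonic and harmonic pair, and the case of rational filters with nonzero poles.

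---

# Supplementary Material

## 1 Proof of Theorem 1

We first encode an integer $w$ in the eigenvalue multiplicities of a doubly stochastic matrix, in such a way that the encoded term cancels for every filter in $\mathcal P_{\rm few}$. We then realize many such matrices inside one simple graph. Each distance becomes an element of a bounded set plus a linear form in the encoded integers. Choosing these integers at random finishes the proof.

**Notation and Parameters**: Fix $k\ge1$ with $\mathcal P_{\rm few}\cup\mathcal P_{\rm all}\subset\mathcal P_k$. A rational vector space is not a finite union of proper subspaces, so there is a linear map $\beta:\mathcal P_k\to\mathbb Q$ with

$$\beta(1)=0,\qquad\beta(f)=0\ \ (f\in\mathcal P_{\rm few}),\qquad\beta(g)\neq0\ \ (g\in\mathcal P_{\rm all}).$$

Scale it so that every $\beta(\lambda^{-p})$ is an integer. We choose four positive integer constants in the following order:

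1. $a=a(k)$, given by Lemma 1;
2. $d$, such that $r:=(3^d-1)/2\ge36a+78$;
3. $K$, such that $K\varepsilon>6a+12$;
4. $\nu$, chosen in Lemma 2.

Then $m$ tends to infinity through the powers of $6$. Put

$$\delta=2r+K(m-1),\qquad n=m^{a+1},\qquad M=36n^2m^2,\qquad \ell=4nm,$$

$$Q=\ell M=144\,m^{3a+6},\qquad\sigma=QM=Q^2/\ell,\qquad N=3^dm^KQ^2,\qquad W=N^5.$$

None of these depends on $\nu$. For large $m$ we have $2<\delta\le m^2$ and

$$\sigma\delta\le3^dQ^2\le N^\varepsilon,\qquad m^K\ge N^{1-\varepsilon}.\tag{2}$$

Constants in $O(\cdot)$ may depend on the filters and on $\varepsilon$. In $m^{O_k(1)}$ the exponent depends on $k$ alone, and $m$ is assumed large in terms of $d,K,\nu$. A set of reals is *small* if it has $O(1)$ elements and does not depend on the encoded integers. It may depend on $m$ and on the filter.

### 1.1 Integer Weights with Prescribed Moments

We use two variables related by $z=m^2(\delta-1-t)$. Define

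$$\begin{aligned}\Theta(z)&=\big[m^6(\delta+1-t)(\delta^2+\delta t+t^2-1)\big]^k\\&=\big[(z+2m^2)\big(z^2-(3\delta-2)m^2z+3\delta(\delta-1)m^4\big)\big]^k.\end{aligned}$$

This is an integer polynomial of degree $3k$ with coefficients of size $m^{O_k(1)}$. It is nonzero at $z=0$ and whenever $t\in[0,1]$. Put $\Lambda=(4k)!\,\Theta(0)^k$.

**Lemma 1 (Prescribed Moments)** *There is $a=a(k)$ such that the following holds for all fixed $d,K,\nu$ and large $m$. There are an integer $\Gamma\ge m^\nu$ and a set $\mathcal Z$ of at most $\nu(4k+1)$ integers in $[m^2(\delta-\frac32),\,m^2(\delta-1)]$ such that, for any integers $b_1,\dots,b_k\in[-\Gamma,\Gamma]$, some $c:\mathcal Z\to\mathbb Z$ with $|c|\le m^a$ satisfies*

$$\sum_{z\in\mathcal Z}c(z)\frac{R(z)}{\Theta(z)}=0\quad\text{for all real polynomials $R$ of degree at most }3k,\tag{3}$$

$$\sum_{z\in\mathcal Z}c(z)z^{-p}=\frac{\Lambda b_p}{\Gamma}\quad\text{for }p\in[k].\tag{4}$$

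It is essential that $a$ does not depend on $\nu$. This lets us encode integers much larger than $N$ without enlarging the graph.

**Proof**: The integers $\pi_i=1+i\,\nu!\,m$, $i\in[\nu]$, are pairwise coprime. Let $\Gamma$ be their product.

Fix one of them, $\pi$. The stated interval has length $m^2/2$, so it contains $4k+1$ consecutive multiples $z_0,\dots,z_{4k}$ of $\pi$. Put $\Omega(z)=\prod_j(z-z_j)$. For $p\in[k]$, let $U$ be the Taylor polynomial at $0$, of degree less than $k$, of $-(\Lambda/\pi)z^{p-1}\Omega/\Theta$. Define

$$c_{\pi,p}(z_j)=\frac{\Theta(z_j)U(z_j)}{\Omega'(z_j)}.$$

These numbers are integers. Indeed, the coefficient of $z^i$ in $\Omega$ is divisible by $\pi^{4k+1-i}$, and the first $k$ Taylor coefficients of $\Theta(0)^k/\Theta$ are integers. So the coefficient of $z^i$ in $U$ is divisible by $(4k)!\,\pi^{4k-i}$. It follows that $U(z_j)$ is divisible by $(4k)!\,\pi^{4k}$, whereas $\Omega'(z_j)=\pm j!\,(4k-j)!\,\pi^{4k}$. Since $z_j\le m^4$, we also have $|c_{\pi,p}|\le m^{O_k(1)}$.

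If $\deg R\le3k$, then $RU/\Omega=O(z^{-2})$ at infinity, so its residues sum to zero. This is (3) for $c_{\pi,p}$. For $q\in[k]$, the residues of $z^{-q}\Theta U/\Omega$ also sum to zero. Near $0$ we have $\Theta U/\Omega=-(\Lambda/\pi)z^{p-1}+O(z^k)$. Therefore

$$\sum_jc_{\pi,p}(z_j)\,z_j^{-q}=\begin{cases}\Lambda/\pi,&q=p,\\0,&q\ne p.\end{cases}$$

By the Chinese remainder theorem, $b_p/\Gamma=\sum_ib_{p,i}/\pi_i$ for integers $b_{p,i}$ with $0\le b_{p,i}<\pi_i$ for $i\ge2$. Then $|b_{p,1}|\le\nu\pi_1$, so all $|b_{p,i}|\le m^2$ for large $m$. Let $\mathcal Z$ be the union of the $\nu$ sets of nodes, extend each $c_{\pi_i,p}$ by zero, and take $c=\sum_{p,i}b_{p,i}\,c_{\pi_i,p}$. This satisfies (3) and (4), and $|c|\le k\nu m^2\cdot m^{O_k(1)}=m^{O_k(1)}$. ∎

### 1.2 The Transfer Matrix of a Triangle

For $f\in\mathcal P_k$, define

$$F_f(s)=f\big(\sigma(\delta-s)\big),\qquad H_f(s)=\frac{F_f(s)-F_f(0)}{s}.$$

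The function $H_f$ is a linear combination of $(\delta-s)^{-j}$, $j\in[k]$.

A triangle has six arcs (directed edges). Let $P$ be the $6\times6$ permutation matrix that reverses each arc. Let $T$ be the one that exchanges the two arcs leaving each corner. For $t\in[0,1]$ put

$$\mathbf H_f(t)=H_f(P+tPT)\,P.$$

This is well defined because $\|P+tPT\|\le2<\delta$.

**Lemma 2 (Encoding an Integer)** *There are a small set $\mathcal T\subset[0,\frac12]\cap m^{-2}\mathbb Z$ and a number $\omega\ne0$ with the following property. For each $w\in[W]$ there is $c_w:\mathcal T\to\mathbb Z$ with $|c_w|\le m^a$, $\sum_tc_w(t)=0$, and*

$$\sum_{t\in\mathcal T}c_w(t)\,\mathbf H_f(t)=\omega\,w\,\beta(f)\,J_6\qquad\text{for all }f\in\mathcal P_k.$$

**Proof**: Put $z_*=m^2\delta$ and $\beta_p=(\sigma/m^2)^p\beta(\lambda^{-p})$. Each $\beta_p$ is an integer, and $\beta_0=0$. Let

$$b_p=w(z_*\beta_p-\beta_{p-1}),\qquad p\in[k].$$

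These integers are bounded by a power of $m$ whose exponent does not depend on $\nu$ or $w$. Choose $\nu$ so that $|b_p|\le m^\nu$ always holds. Apply Lemma 1, and let $\mathcal T$ and $c_w$ be $\mathcal Z$ and $c$ written in the variable $t$. Taking $R=\Theta$ in (3) gives $\sum_tc_w(t)=0$.

Identify the arcs with the orderings of the three corners. Then $P$ and $T$ generate the regular representation of the symmetric group $S_3$. We treat its irreducible summands separately.

**Case I**: *Nontrivial summands.* On the sign representation, $\delta I-P-tPT$ equals $\delta+1-t$. On each two-dimensional summand, $P$ and $T$ are reflections and $PT$ is a rotation of order three. There $P+tPT$ has trace $-t$ and determinant $t^2-1$, so

$$\det(\delta I-P-tPT)=\delta^2+\delta t+t^2-1.$$

By Cramer's rule, every entry of $\mathbf H_f(t)$ on these summands has the form $R(z)/\Theta(z)$ with $\deg R\le3k$. By (3), its weighted sum vanishes.

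**Case II**: *The trivial summand.* It contributes $H_f(1+t)J_6/6$. For $f=\lambda^{-p}$,

$$H_f(1+t)=m^2\Big(\frac{m^2}{\sigma}\Big)^ph_p(z),\qquad\text{where}\quad h_p(z)=\frac{z^{-p}-z_*^{-p}}{z_*-z}.$$

We have $h_0=0$ and $z_*h_p-h_{p-1}=z^{-p}$. By (4) and induction on $p$,

$$\sum_zc(z)h_p(z)=\frac{\Lambda w\beta_p}{\Gamma}.$$

By linearity, $\sum_tc_w(t)H_f(1+t)=m^2\Lambda w\beta(f)/\Gamma$ for every $f\in\mathcal P_k$. The lemma follows with $\omega=m^2\Lambda/(6\Gamma)$. ∎

### 1.3 Doubly Stochastic Blocks

We next use the weights $c_w$ as changes in eigenvalue multiplicities. Define $\xi\in\mathbb R^{4n}$ by $\xi_i=1$ for $i\le3n$ and $\xi_i=3$ otherwise. The eigenvectors below are a rank-one correction of the standard basis, in the spirit of Godsil–McKay switching [14].

**Lemma 3 (Blocks)** *For each $w\in[W]$ there is a symmetric doubly stochastic $4n\times4n$ matrix $B_w$, with entries in $M^{-1}\mathbb Z$ and eigenvalues in $\mathcal T\cup\{0,1\}$, that has the following property. If $f\in\mathcal P_k$ and $h(t)$ is any entry of $\mathbf H_f(t)$, then all the numbers*

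$$h(B_w)_{ij}-\frac{\omega\beta(f)}{36n^2}\,w\,\xi_i\xi_j$$

*lie in a small set.*

**Proof**: For $i\le3n$ let $v_i=\mathbf e_i-\xi/(6n)$. Since $\xi^T\mathbf 1=6n$ and $\xi^T\xi=12n$, these vectors are orthonormal and orthogonal to $\mathbf 1$.

List each $t\in\mathcal T$ exactly $m^a+c_w(t)$ times. The list has length $|\mathcal T|m^a\le3n$. Pad it with zeros to obtain $t_1,\dots,t_{4n}$, and set

$$B_w=\frac{J}{4n}+\sum_{i\le3n}t_iv_iv_i^T.$$

This matrix is symmetric, has row sums $1$, and has eigenvalues as stated. For any function $h$, write $\bar h=h-h(0)$. The spectral decomposition gives

$$h(B_w)_{ij}=h(t_i)I_{ij}+\frac{\bar h(1)}{4n}-\frac{\bar h(t_i)\xi_j+\bar h(t_j)\xi_i}{6n}+\frac{\xi_i\xi_j}{36n^2}\sum_l\bar h(t_l).\tag{5}$$

First take $h(t)=t$. Equation (5) shows that the entries of $B_w$ lie in $M^{-1}\mathbb Z$. We have $0\le t_i\le\frac12$, and $t_i=0$ whenever $\xi_i=3$. Thus $t_i\xi_j+t_j\xi_i\le\frac32$, and the entries are nonnegative.

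Now let $h$ be an entry of $\mathbf H_f$. The first three terms of (5) range over a small set. By Lemma 2,

$$\sum_l\bar h(t_l)=m^a\sum_{t\in\mathcal T}\bar h(t)+\omega w\beta(f),$$

and the first term on the right does not depend on $w$. ∎

### 1.4 The Graph

We join sets of vertices along mutually orthogonal partitions, an idea taken from [2, 3]. The difference here is that the two partitions that a set uses within one triangle are correlated through the matrices $B_w$.

**Coordinates**: Since $m$ is a power of $6$, we can write $Q=2^{u}3^{v}$. Identify $[Q]$ with the ring $\mathbb F_{2^u}\times\mathbb F_{3^v}$. For large $m$ this ring has elements $\theta_0,\dots,\theta_r$ whose differences are units. Define $\chi_j:[Q]^2\to[Q]$ as the map $(x_1,x_2)\mapsto x_1+\theta_jx_2$ followed by a permutation of $[Q]$. Any two of $\chi_0,\dots,\chi_r$ together give a bijection of $[Q]^2$.

Cut $[Q]$ into $m$ equal intervals. For $j\in[r]$, the *$j$-colour* of $x$ is the index of the interval containing $\chi_j(x)$. We choose the permutations so that distinct points share their $j$-colour for fewer than $r/3$ values of $j$.

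To see that this is possible, take independent uniform permutations. Two distinct points agree in at most one $\chi_j$. For each other $j$ they share a colour with probability at most $1/m$, independently. The total failure probability is at most $Q^42^rm^{1-r/3}=O(1/m)$.

**Sites, Triangles and Cells**: A *site* is a pair $(\alpha,\eta)\in\mathbb F_3^d\times[m]^K$, and $\eta$ is its *layer*. Place a copy of $[Q]^2$ at each site. This gives $N$ vertices.

A *triangle* is an affine line of $\mathbb F_3^d$ within one layer. Number the directions of lines by $[r]$. Each site lies in one triangle of each direction, and two sites in one layer lie in exactly one common triangle.

For a triangle $\tau$ of direction $j$ and $i\in[m]$, the *cell* $(\tau,i)$ consists of the vertices at sites of $\tau$ that have $j$-colour $i$. Every vertex lies in $r$ cells. Two vertices at one site share fewer than $r/3$ cells, and two vertices at different sites share at most one. Consequently:

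$(\ast)$ *For any vertex $x$ and any set of at most three other vertices, some cell contains $x$ and none of the others.*

**Labels**: Assign an integer $w_\gamma\in[W]$ to every cell $\gamma$. For a triangle $\tau$, form the $\ell\times\ell$ matrix

$$B_\tau=\bigoplus_{i\in[m]}B_{w_{(\tau,i)}}.$$

List each ordered pair $(p,q)\in[\ell]^2$ exactly $M(B_\tau)_{pq}$ times, proceeding block by block. The list has length $Q$, and block $i$ fills its $i$th interval of length $Q/m$.

Let $\tau$ have direction $j$, and let $x$ be a vertex at a site of $\tau$. Let $e,e'$ be the two arcs of $\tau$ leaving that site, in a fixed order. The *labels* $(u_e(x),u_{e'}(x))$ are the pair at position $\chi_j(x)$ of the list. At each site of $\tau$, the pair $(p,q)$ occurs $\sigma(B_\tau)_{pq}$ times. So each value of $u_e$ occurs $\sigma$ times.

**Edges**: The graph $G_w$ has two kinds of edges.

1. Let $e$ be an arc with reverse $\bar e$. Join $x$ at the tail of $e$ to $y$ at its head if $u_e(x)=u_{\bar e}(y)$.
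2. Let $\eta,\eta'$ differ in exactly one coordinate. Join $x$ at $(\alpha,\eta)$ to $y$ at $(\alpha,\eta')$ if $\chi_0(x)\equiv\chi_0(y)\pmod\ell$.

Each pair of sites is governed by at most one rule, and there are no edges within a site. Thus $G_w$ is simple and regular of degree $\sigma\delta$, which is at most $N^\varepsilon$ by (2).

### 1.5 The Distance Formula

Extend $\xi$ to $[\ell]$ by repeating it on each block. For $x$ in a cell $\gamma=(\tau,i)$, put

$$\psi_\gamma(x)=\xi_{u_e(x)}+\xi_{u_{e'}(x)}\in\{2,4,6\},$$

where $e,e'$ are the arcs of $\tau$ leaving the site of $x$. Put $\psi_\gamma(x)=0$ for $x\notin\gamma$. The values of $\psi_\gamma$ may depend on $w$, but its support does not.

**Lemma 4 (Distance Formula)** *The graph $G_w$ is connected and has $O(1)$ distinct eigenvalues. For each $f\in\mathcal P_k$ there is a small set $\Sigma_f$ such that, for all $w$ and all $x\ne y$,*

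$$\mathcal S_f(x,y)\ \in\ \Sigma_f+\frac{\omega\beta(f)}{36n^2\sigma}\sum_\gamma w_\gamma\big(\psi_\gamma(x)-\psi_\gamma(y)\big)^2.\tag{6}$$

**Proof**: For an arc $e$, let $X_e$ be the $N\times\ell$ matrix whose $(x,p)$ entry is $\sigma^{-1/2}$ if $x$ is at the tail of $e$ and $u_e(x)=p$, and is zero otherwise. Let $X_\tau$ consist of the six matrices $X_e$ of a triangle, side by side. The label counts give

$$X_\tau^TX_\tau=I_6\otimes I+T\otimes B_\tau.$$

The edges of the first kind within $\tau$ have adjacency matrix $\sigma X_\tau(P\otimes I)X_\tau^T$. Put

$$\Pi=I-J/\ell,\qquad Y_\tau=X_\tau(I_6\otimes\Pi),\qquad Z_\tau=Y_\tau(P\otimes I)Y_\tau^T.$$

The adjacency matrix $A$ of $G_w$ then satisfies

$$\frac A\sigma=Z_0+\sum_\tau Z_\tau,\qquad Z_0=(J-I)\otimes I\otimes\frac J{Q^2}+I\otimes A_{\rm Ham}\otimes E.$$

The three tensor factors in $Z_0$ are indexed by $\mathbb F_3^d$, $[m]^K$ and $[Q]^2$. Here $A_{\rm Ham}$ is the adjacency matrix of the Hamming graph on $[m]^K$, and $E$ averages over the classes of $\chi_0$ modulo $\ell$.

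*Orthogonality.* If $\tau$ has direction $j$, each column of $Y_\tau$ is supported on one site and is a mean-zero function of $\chi_j$ there. Each column of $Z_0$ is a function of the site and of $\chi_0$. The maps $\chi_j$ are pairwise independent, so the product of any two different matrices among $Z_0$ and the $Z_\tau$ is zero.

*Eigenvalues.* The matrix $Z_0$ does not depend on $w$. It lies in the algebra

$$\operatorname{span}\{I,J\}\otimes\mathcal H\otimes\operatorname{span}\{I,E,J\},$$

where $\mathcal H$ is spanned by the $K+1$ distance matrices of the Hamming graph. This algebra has a basis of $6(K+1)$ zero-one matrices that sum to $J$. Hence $Z_0$ has $O(1)$ distinct eigenvalues, and every polynomial in $Z_0$ has $O(1)$ distinct entries.

The nonzero eigenvalues of $Z_\tau$ are eigenvalues of

$$(P\otimes I)Y_\tau^TY_\tau=(P\otimes I+PT\otimes B_\tau)(I_6\otimes\Pi).\tag{7}$$

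Since $\Pi$ commutes with $B_\tau$, each of them is an eigenvalue of $P+tPT$ for some $t\in\mathcal T\cup\{0,1\}$. So $A$ has $O(1)$ distinct eigenvalues, and $\|Z_\tau\|\le2<\delta$.

The matrix $Z_0$ is nonnegative and irreducible, with row sums $\delta$. Thus $\delta$ is a simple eigenvalue of $Z_0$, and therefore of $A/\sigma$. This proves that $G_w$ is connected.

*Distances.* We have $L=\sigma(\delta I-A/\sigma)$. By orthogonality, on $\mathbf 1^\perp$,

$$f(L)=F_f(Z_0)+\sum_\tau Z_\tau H_f(Z_\tau).$$

On $\mathbf 1^\perp$ the first term agrees with a polynomial in $Z_0$, so its contribution to $\mathcal S_f(x,y)$ lies in a small set.

For the other terms, (7) gives

$$Z_\tau^{j+1}=Y_\tau(P\otimes I+PT\otimes B_\tau)^j(P\otimes I)Y_\tau^T\qquad(j\ge0).$$

The power series of $H_f$ converges for $|s|<\delta$. Summing it, and writing $h_{ee'}$ for the entries of $\mathbf H_f$, we obtain

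$$Z_\tau H_f(Z_\tau)=\sum_{e,e'}X_e\,\Pi\,h_{ee'}(B_\tau)\,\Pi\,X_{e'}^T=\sum_{e,e'}X_e\Big(h_{ee'}(B_\tau)-h_{ee'}(1)\frac J\ell\Big)X_{e'}^T.$$

The $(x,y)$ entry of this matrix is zero unless the sites of both $x$ and $y$ lie in $\tau$. In that case, exactly four pairs $(e,e')$ contribute. Both labels of a vertex in the cell $(\tau,i)$ lie in block $i$, and $h_{ee'}(B_\tau)$ is block diagonal. By Lemma 3, the entry is therefore an element of a small set plus

$$\frac{\omega\beta(f)}{36n^2\sigma}\sum_{i\in[m]}w_{(\tau,i)}\,\psi_{(\tau,i)}(x)\,\psi_{(\tau,i)}(y).$$

This includes the case $x=y$, and the same small set serves for every $\tau$. At most $2r$ triangles contribute to $\mathcal S_f(x,y)$. Adding their contributions proves (6). ∎

### 1.6 Choosing the Encoded Integers

**Few Values**: For $f\in\mathcal P_{\rm few}$ we have $\beta(f)=0$. By (6), $D_f(G_w)\le|\Sigma_f|=O(1)$ for every $w$.

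**All Values Distinct**: Choose the $w_\gamma$ independently and uniformly from $[W]$. Fix $g\in\mathcal P_{\rm all}$ and two different pairs $\{x,y\}$ and $\{x',y'\}$, named so that $x\notin\{x',y'\}$. By $(\ast)$, some cell $\gamma_*$ contains $x$ and none of $y,x',y'$.

If $\mathcal S_g(x,y)=\mathcal S_g(x',y')$, then (6) yields an equation

$$\frac{\omega\beta(g)}{36n^2\sigma}\sum_\gamma\kappa_\gamma w_\gamma=s'-s,\qquad s,s'\in\Sigma_g.\tag{8}$$

The sum runs over the at most $4r$ cells that meet $\{x,y,x',y'\}$. The $\kappa_\gamma$ are integers in $[-36,36]$, and $\kappa_{\gamma_*}\ne0$.

The coefficients that actually occur may depend on $w$, so we take a union bound over all equations of this form. There are $O(1)$ of them. Each holds with probability at most $1/W$, as one sees by conditioning on every variable except $w_{\gamma_*}$.

Summing over $g$ and over the two pairs, the probability of any coincidence is $O(N^4/W)=O(1/N)$. Hence, with probability at least $\frac12$, we have $D_g(G_w)=\binom N2$ for all $g\in\mathcal P_{\rm all}$. Call such a $w$ *good*.

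**Gaps**: By Lemma 4, the minimal polynomial of $L$ is $\lambda\mu(\lambda)$, where $\mu$ is a monic integer polynomial of bounded degree with roots in $(0,N]$. So $\mu(0)$ is a nonzero integer of size $N^{O(1)}$. On $\mathbf 1^\perp$, the operator $\mu(0)L^{-1}$ is an integer polynomial in $L$.

If $q$ is a common denominator of the coefficients of $g$, it follows that every $q\,\mu(0)^k\mathcal S_g(x,y)$ is an integer. Distinct values therefore differ by at least $N^{-O(1)}$. Taking $C$ large enough proves Theorem 1. ∎

## 2 Proof of Theorem 2

Keep the random choice of $w$. Fix $g\in\mathcal P_{\rm all}$ and a multiset $\mathcal R$ of $\binom N2$ reals. We claim that

$$\Pr\big[\mathcal R_g(G_w)=\mathcal R\big]\le4^{-m^K}.\tag{9}$$

In each layer $\eta$, fix two distinct vertices $x_\eta,y_\eta$. By (6) and $(\ast)$, the event $\mathcal S_g(x_\eta,y_\eta)\in\mathcal R$ implies one of a fixed list of $O(N^2)$ nontrivial linear equations. As in (8), the list ranges over all possible coefficients and right-hand sides. These equations involve only cells of layer $\eta$.

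The probability that at least one equation in the list holds is $O(N^2/W)\le\frac14$. Different layers have disjoint sets of cells, so these events are independent. There are $m^K$ layers, which proves (9).

For $f\in\mathcal P_{\rm few}$, the multiset $\mathcal R_f(G_w)$ is supported on the small set $\Sigma_f$, with multiplicities at most $N^2$. The tuple $(\mathcal R_f(G_w))_{f\in\mathcal P_{\rm few}}$ thus takes at most $N^{O(1)}$ values. Hence some set of good choices of $w$, of probability at least $N^{-O(1)}$, shares a single tuple.

From this set, repeatedly select one $w$ and discard every $w'$ such that $\mathcal R_g(G_{w'})=\mathcal R_g(G_w)$ for some $g\in\mathcal P_{\rm all}$. By (9), each step discards probability at most $|\mathcal P_{\rm all}|\,4^{-m^K}$. For large $m$, the number of selected graphs is therefore at least

$$\frac{N^{-O(1)}\,4^{m^K}}{|\mathcal P_{\rm all}|}\ \ge\ 2^{m^K}\ \ge\ 2^{N^{1-\varepsilon}},$$

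where the last inequality is (2). ∎

## 3 Proof of Theorem 3

For any vertices $x,y,z$, polarization gives

$$2(\mathbf e_x-\mathbf e_z)^Tf(L)(\mathbf e_x-\mathbf e_y)=\mathcal S_f(x,z)+\mathcal S_f(x,y)-\mathcal S_f(z,y).$$

Since $L\mathbf e_x=\sum_{z\sim x}(\mathbf e_x-\mathbf e_z)$, it follows that

$$\begin{aligned}2\,\mathcal S_{\lambda f}(x,y)={}&\sum_{z\sim x}\big[\mathcal S_f(x,z)+\mathcal S_f(x,y)-\mathcal S_f(z,y)\big]\\&+\sum_{z\sim y}\big[\mathcal S_f(y,z)+\mathcal S_f(x,y)-\mathcal S_f(z,x)\big].\end{aligned}$$

The right side is a sum of at most $6\Delta$ terms. Each is zero or, up to sign, one of the $D_f(G)$ values in $\mathcal R_f(G)$. Listing the terms gives at most $(2D_f(G)+1)^{6\Delta}$ possible sums. Recording instead the integer coefficient of each value, which lies in $[-6\Delta,6\Delta]$, gives at most $(12\Delta+1)^{D_f(G)}$. ∎
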